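\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}_Q}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{Id}

\begin{document}

\title{The generalized simplex gradient on an arbitrary convex shape in $\R^n$ and the cost of the position of the reference point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study gradient approximation from noisy function values when every sample point must lie in a closed convex set with nonempty interior. We prove that, in any convex body of minimal width $w$, a chord can be assigned to each vector of length at most $w/2$ with a Lipschitz constant that depends only on the ratio of diameter to width. This transfers the generalized simplex gradient from a centred ball to every convex shape and reference point. The truncation bound depends on neither the dimension nor the aspect ratio, and the sensitivity to noise is that of a ball of diameter $w$. For Gaussian noise, a bounded $p$th derivative ($p\ge2$) and sufficiently many evaluations, we then determine the cost of the reference point. The largest factor by which the constraint increases the minimax error of an orthogonal projection of the gradient is $\omega^{-(p-1)/p}$, up to constants depending only on $p$. Here $\omega$ is the minimal width of the tangent cone within the unit ball. For $p=2$ we also find the minimax error of the whole gradient, up to absolute constants, at the vertex of the cone over any permutation- and sign-invariant norm.
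\end{abstract}

\section{Introduction}

Many methods of Derivative-Free Optimization replace the gradient with a least-squares fit to function values \cite{CSV}. The \emph{generalized simplex gradient} (GSG) is such a fit, and it accepts any number of sample points \cite{Regis}. When the objective can only be evaluated on a feasible set, the user chooses neither the shape of the sample region nor the position of the reference point within it.

Hare, Jarry-Bolduc and Planiden \cite{HJP} studied the GSG as the sample points fill a fixed shape. At the corner of a hyperrectangle with diagonal $\Delta_S$ and shortest side $\Delta_{\min}$, they bounded the limiting error by $\frac32\sqrt n\,L_{\nabla f}\Delta_S^2/\Delta_{\min}$. At the centre of a ball, their bound has order $\Delta_S^2$. They asked whether a map to a standard shape can carry such results to other regions, and how the conclusions depend on the position of the reference point.

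With exact function values, one may simply sample a tiny ball near the reference point. With noisy values this is expensive, because the noise is divided by the radius of the ball. At the vertex of the nonnegative orthant, the largest feasible ball within distance $r$ has radius $r/(1+\sqrt n)$. Sampling it multiplies the variance by about $n$. The problem is therefore to control truncation and noise together.

We show that the inradius can always be replaced by the \emph{minimal width}. Let $w$ be the minimal width of the part of a convex set lying within distance $r$ of the reference point. Every vector $s$ with $\|s\|\le w/2$ is the difference of the endpoints of a feasible chord. We prove that the midpoint of that chord can be chosen as a $(4r/w)$-Lipschitz function of $s$ (Theorem \ref{thm:chords}). Differencing $f$ along these chords produces a function on a centred ball, to which we apply the GSG. This has three consequences.

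First, suppose the $p$th derivative of $f$ is bounded by $L$, where $p\ge2$, and the noise is Gaussian with variance $\sigma^2$. With $N$ chords, where $N$ is a multiple of $n$, the root mean square error is at most a constant depending only on $p$ times
\[
Lr^{p-1}+\frac{n\sigma}{w\sqrt N}.
\]
For $p=2$ the error bound ad infinitum is $3Lr$, for every convex shape and every reference point (Theorem \ref{thm:error}).

Second, one number $\omega$ attached to the tangent cone determines the worst loss caused by the position of the reference point, for large evaluation budgets and among all adaptive algorithms (Theorem \ref{thm:price}). The loss is bounded independently of $n$ whenever the tangent cone contains its dual. This covers every point of a box, a second-order cone or a semidefinite cone.

Third, the dependence on $n$ and $\omega$ in our bound for the whole gradient cannot be improved in general. Particular cones can be easier, and we settle one family for $p=2$ (Theorem \ref{thm:norm}). For example, a small error $e$ requires on the order of $n^{5/2}L^2\sigma^2/e^4$ evaluations at the vertex of the $\ell_1$ cone, against $n^2L^2\sigma^2/e^4$ at an interior point. We do not obtain such a formula for the whole gradient on an arbitrary cone.

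Noisy gradient estimation without constraints is well studied \cite{AH,BCCS,LLZ}, and we do not claim the interior rate as new. On the ball we use the divergence identity of \cite{FKM}, and random orthonormal frames with the spherical Poincar\'e inequality as in \cite{Loginov}. Hough and Roberts \cite{HR} build interpolation models from exact values at feasible points of a convex set, and measure accuracy along feasible directions. Bizeul and Klartag \cite{BK} show that a convex body contains most of a Gaussian whose covariance is that of the body divided by a power of $\log n$. This gives another way to sample, but the standard deviation of a body in a given direction can be of order $w/n$.

Our main tool is a selection theorem. Its proof adapts the classical averaging argument for Kirszbraun's theorem \cite{Kirszbraun,Minty}; Lipschitz extension under convex constraints is also studied in \cite{Ciosmak}. We are not aware of the selection statement in the literature. It also gives the Hilbert space case of the Lipschitz decomposition problem discussed in \cite{Messerschmidt}.

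Section \ref{sec:prelim} fixes notation. Section \ref{sec:transfer} constructs the transfer to a ball, and Section \ref{sec:error} derives the error bounds. Section \ref{sec:position} treats the position of the reference point, and Section \ref{sec:norm} treats norm cones. Section \ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The Euclidean norm, and the induced norm of a matrix or multilinear form, are written $\|\cdot\|$. The closed ball with centre $x$ and radius $r$ is $B(x;r)$. The Moore--Penrose pseudoinverse of $S$ is $S^\dagger$. The projection onto a subspace or closed convex set $F$ is $P_F$. The dual of a cone $C$ is $C^*=\{y:y^\top x\ge0\text{ for all }x\in C\}$.

Throughout, $K\subseteq\R^n$ is closed and convex with nonempty interior, $x^0\in K$ is the reference point, and $p\ge2$ is an integer. \emph{We translate so that $x^0=0$.} We write $K_r=K\cap B(0;r)$, and $C$ denotes the tangent cone, which is the closure of $\bigcup_{t>0}tK$. The positive constants $c_p$ and $C_p$ depend only on $p$ and may change between lines.

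\subsection{Definitions and minor results}

\begin{definition}[Generalized simplex gradient]
For $S=[s_1\ \cdots\ s_N]$ and a function $\varphi$ defined at $0,s_1,\dots,s_N$, the GSG is
\[
\nabla_s\varphi(0;S)=(S^\dagger)^\top\big[\varphi(s_i)-\varphi(0)\big]_{i=1}^N .
\]
\end{definition}

\begin{definition}[Noisy evaluation]
An evaluation at $x\in K$ returns $f(x)+\eta+\sigma\xi$. The error $\eta$ is arbitrary subject to $|\eta|\le\varepsilon$. The variable $\xi$ is standard normal and is drawn independently for each evaluation.
\end{definition}

\begin{definition}[Width and aperture]
The \emph{minimal width} of a compact convex set $A$ is
\[
\min_{\|u\|=1}\ \max_{x,y\in A}u^\top(x-y).
\]
We write $w(r)$ for the minimal width of $K_r$. The \emph{aperture} $\omega\in(0,2]$ of $K$ at the reference point is the minimal width of $C\cap B(0;1)$.
\end{definition}

\begin{lemma}\label{lem:width}
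The following hold.
\begin{itemize}
\item[(i)] $B(0;w(r))\subseteq K_r-K_r$.
\item[(ii)] $w(r)/r$ increases to $\omega$ as $r\downarrow0$. If $K$ is a cone, then $w(r)=\omega r$.
\item[(iii)] If $C^*\subseteq C$, then $\omega\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
The support function of $K_r-K_r$ is at least $w(r)$ on the unit sphere, which gives (i).

As $r\downarrow0$, the sets $K_r/r$ increase and their union is dense in $C\cap B(0;1)$. By Dini's theorem their support functions converge uniformly on the sphere. This gives (ii).

For a unit vector $u$, Moreau's decomposition gives $u=a-b$ with $a=P_Cu$, $b\in C^*$ and $a^\top b=0$. If $C^*\subseteq C$, then $a,b\in C\cap B(0;1)$ and $u^\top(a-b)=1$. This gives (iii).
\end{proof}

\section{Transferring a convex region to a ball}\label{sec:transfer}

\subsection{Preliminaries: a Lipschitz selection theorem}

No rule selects a point from every convex body with a Lipschitz constant independent of the dimension \cite{PY}. The next result shows that this obstruction disappears for a family of sets with a convex graph.

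\begin{theorem}[Selection from a convex graph]\label{thm:selection}
Let $D$ be a nonempty convex subset of a Euclidean space. For $s\in D$, let $\Gamma(s)\subseteq\R^n$ be nonempty and closed. Suppose that $\{(s,c):s\in D,\ c\in\Gamma(s)\}$ is convex and that
\begin{equation}\label{eq:haus}
\dist(c,\Gamma(s'))\le\Lambda\|s-s'\|\qquad\text{for all }s,s'\in D,\ c\in\Gamma(s).
\end{equation}
Then there is a $\Lambda$-Lipschitz map $c:D\to\R^n$ with $c(s)\in\Gamma(s)$ for all $s\in D$.
\end{theorem}

\begin{proof}
By Zorn's lemma there is a $\Lambda$-Lipschitz selection $c$ on a nonempty set $A\subseteq D$ that has no proper extension of the same kind. Suppose that $s\in D\setminus A$. We obtain a contradiction by finding a point of $\Gamma(s)$ in all the balls $B(c(a);\Lambda\|s-a\|)$, $a\in A$. By compactness it suffices to treat finitely many points $a_1,\dots,a_k\in A$. Put $c_i=c(a_i)$ and
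\[
\phi_i(x)=\|x-c_i\|^2-\Lambda^2\|s-a_i\|^2 .
\]
Let $\lambda$ be a probability vector, and put $\bar a=\sum_i\lambda_ia_i$ and $\bar c=\sum_i\lambda_ic_i$. Expanding the squares gives
\begin{align*}
\sum_i\lambda_i\phi_i(x)={}&\|x-\bar c\|^2-\Lambda^2\|s-\bar a\|^2\\
&+\frac12\sum_{i,j}\lambda_i\lambda_j\big(\|c_i-c_j\|^2-\Lambda^2\|a_i-a_j\|^2\big).
\end{align*}
The double sum is nonpositive because $c$ is $\Lambda$-Lipschitz on $A$. The graph is convex, so $\bar c\in\Gamma(\bar a)$. By \eqref{eq:haus}, some $x\in\Gamma(s)$ satisfies $\|x-\bar c\|\le\Lambda\|s-\bar a\|$. Hence $\inf_{x\in\Gamma(s)}\sum_i\lambda_i\phi_i(x)\le0$ for every $\lambda$.

The set $\Gamma(s)$ is convex, each $\phi_i$ is convex and continuous, and the probability simplex is compact. The minimax theorem \cite{Sion} therefore gives
\[
\inf_{x\in\Gamma(s)}\max_i\phi_i(x)=\max_\lambda\inf_{x\in\Gamma(s)}\sum_i\lambda_i\phi_i(x)\le0 .
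\]
The infimum on the left is attained, since $\max_i\phi_i$ is coercive. A minimizer lies in all $k$ balls.
\end{proof}

\begin{remark}
With weak compactness in place of compactness, the proof holds in Hilbert spaces. Let $W$ be a closed convex cone in a Hilbert space $\mathcal H=W-W$. By \cite{Ando}, there is a $\Lambda$ such that each set $\Gamma(s)=W\cap(s+W)$ contains a point of norm at most $\Lambda\|s\|$. Since $\Gamma(s)+\Gamma(s'-s)\subseteq\Gamma(s')$, condition \eqref{eq:haus} holds. So every $s\in\mathcal H$ can be written as $s^+-s^-$, with $s^\pm\in W$ Lipschitz functions of $s$. The corresponding question for Banach spaces is the subject of \cite{Messerschmidt}.
\end{remark}

\subsection{Choosing the chords}

Fix $r>0$ and $0<w\le w(r)$. Define the compact convex set
\[
G=\{(s,c):c+s/2\in K_r,\ c-s/2\in K_r\}.
\]
A pair in $G$ describes a chord of $K_r$ with displacement $s$ and midpoint $c\in K_r$.

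\begin{theorem}[Lipschitz family of chords]\label{thm:chords}
There is an even, $(4r/w)$-Lipschitz map $c:B(0;w/2)\to K_r$ such that $c(s)\pm s/2\in K_r$ for all $s\in B(0;w/2)$.
\end{theorem}

\begin{proof}
Let $\Gamma(s)=\{c:(s,c)\in G\}$. By Lemma \ref{lem:width}(i), this set is nonempty when $\|s\|\le w$. We check \eqref{eq:haus} on $D=B(0;w/2)$ by the standard argument for convex graphs \cite{Robinson}. Take distinct $s,s'\in D$ and $c\in\Gamma(s)$, and put
\[
s''=s'+\frac w2\,\frac{s'-s}{\|s'-s\|},\qquad
\lambda=\frac{\|s'-s\|}{\|s'-s\|+w/2}.
\]
Then $\|s''\|\le w$ and $s'=(1-\lambda)s+\lambda s''$. For any $c''\in\Gamma(s'')$, the point $(1-\lambda)c+\lambda c''$ lies in $\Gamma(s')$. Its distance from $c$ is at most $2r\lambda\le(4r/w)\|s'-s\|$.

Theorem \ref{thm:selection} now gives a $(4r/w)$-Lipschitz selection $c$. Since $\Gamma(-s)=\Gamma(s)$ is convex, $\frac12(c(s)+c(-s))$ is an even selection with the same constant.
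\end{proof}

\begin{example}\label{ex:moreau}
If $K=C$ and $C^*\subseteq C$, then the even part of $P_Cs-s/2$ is such a map, by Moreau's decomposition. Its Lipschitz constant is at most $1/2$. In the nonnegative orthant, the endpoints of the chord are the positive and negative parts of $s$.
\end{example}

For a general set, Theorem \ref{thm:chords} is an existence result. The next proposition gives an explicit map at a small cost in the constant.

\begin{proposition}[Computing the chords]\label{prop:compute}
Suppose that $B(z;\iota)\subseteq K_r$, and let $\ell\ge1$ be an integer with $2^\ell\ge w/(4\iota)$. There is a map as in Theorem \ref{thm:chords}, but with Lipschitz constant $4\sqrt\ell\,r/w$, each value of which is found by solving $2\ell$ convex projection problems.
\end{proposition}

\begin{proof}
Put $\kappa=w/(4r)$ and $s_0=s$. For $j=1,\dots,\ell$, let $(d_j,c_j)$ minimize
\[
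\|d-s_{j-1}\|^2+\kappa^2\|c\|^2\quad\text{over }(d,c)\in2^{-j}G,
\]
and put $s_j=s_{j-1}-d_j$. If $\|s_{j-1}\|\le2^{-j}w$, then $(\|s_{j-1}\|/w)G\subseteq2^{-j}G$, because $(0,0)\in G$. The smaller set contains a pair $(s_{j-1},c)$ with $\|c\|\le r\|s_{j-1}\|/w$. Comparison with this pair gives $\|s_j\|\le\|s_{j-1}\|/4$. By induction, $\|s_\ell\|\le4^{-\ell}w/2$.

It follows that $(s_\ell,2^{-\ell}z)\in2^{-\ell}G$. Define $c(s)=2^{-\ell}z+\sum_jc_j$. The weights $2^{-1},\dots,2^{-\ell},2^{-\ell}$ sum to one, so $(s,c(s))\in G$.

Use primes for a second input $s'$. Each step projects $(s_{j-1},0)$ onto a fixed convex set in a Euclidean norm. Firm nonexpansiveness of the projection gives
\[
\|s_j-s_j'\|^2+\kappa^2\|c_j-c_j'\|^2\le\|s_{j-1}-s_{j-1}'\|^2 .
\]
Summing over $j$ and applying the Cauchy--Schwarz inequality yields $\|c(s)-c(s')\|\le\sqrt\ell\,\|s-s'\|/\kappa$. Finally, take the even part.
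\end{proof}

By Steinhagen's inequality \cite{Steinhagen}, the inradius of $K_r$ is at least $w/(2\sqrt{n+1})$. So $\ell=O(\log(n+1))$ is always possible.

\subsection{The transferred function}

To use higher smoothness, we apply Richardson extrapolation towards the reference point. Let $q=p-1$, and let $\alpha_1,\dots,\alpha_q$ solve the Vandermonde system
\[
\sum_{j=1}^q\alpha_j(j/q)=1,\qquad\sum_{j=1}^q\alpha_j(j/q)^k=0\quad(2\le k\le q).
\]
Put
\[
f^\#(x)=\sum_{j=1}^q\alpha_jf(jx/q),\qquad a_p=\sum_{j=1}^q|\alpha_j|,\qquad b_p=\frac{\sum_{j=1}^q|\alpha_j|(j/q)^p}{(p-2)!}.
\]
For $p=2$ we have $f^\#=f$ and $a_2=b_2=1$. For $p=3$ we have $f^\#(x)=4f(x/2)-f(x)$, $a_3=5$ and $b_3=3/2$.

\begin{definition}[Transferred function]
Fix a map $c$ as in Theorem \ref{thm:chords}. For $s\in B(0;w/2)$, define
\[
Tf(s)=f^\#\big(c(s)+s/2\big)-f^\#\big(c(s)-s/2\big).
\]
\end{definition}

One value of $Tf$ uses $2(p-1)$ evaluations of $f$, all in $K_r$. The value $Tf(0)=0$ needs no evaluation. If $p=2$ and $c\equiv0$, the GSG of $Tf$ is a generalized centred simplex gradient \cite{HJPc}. In general, the centre of each difference moves with its direction.

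\begin{lemma}\label{lem:remainder}
Let $f$ be $\mathcal C^p$ on an open set containing $K_r$, with $\|D^pf\|\le L$ on $K_r$. Then
\[
R(s)=Tf(s)-\nabla f(0)^\top s
\]
is odd, and it is Lipschitz on $B(0;w/2)$ with constant $3b_pLr^{p-1}$.
\end{lemma}

\begin{proof}
The function $R$ is odd because $c$ is even. By the choice of the $\alpha_j$, we have $\nabla f^\#(0)=\nabla f(0)$ and $D^kf^\#(0)=0$ for $2\le k\le p-1$. Taylor's theorem then gives $\|\nabla^2f^\#\|\le H$ on $K_r$, where $H=b_pLr^{p-2}$.

On the convex set $\{(s,c)\in G:\|s\|\le w/2\}$, consider
\[
\widetilde R(s,c)=f^\#(c+s/2)-f^\#(c-s/2)-\nabla f(0)^\top s .
\]
Its partial gradients satisfy
\begin{align*}
\|\partial_c\widetilde R\|&=\big\|\nabla f^\#(c+s/2)-\nabla f^\#(c-s/2)\big\|\le Hw/2,\\
\|\partial_s\widetilde R\|&=\big\|\tfrac12\nabla f^\#(c+s/2)+\tfrac12\nabla f^\#(c-s/2)-\nabla f^\#(0)\big\|\le Hr .
\end{align*}
Integrating along the segment from $(s,c(s))$ to $(s',c(s'))$ gives
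\[
|R(s)-R(s')|\le\Big(\frac{Hw}2\cdot\frac{4r}w+Hr\Big)\|s-s'\|=3Hr\|s-s'\|.\qedhere
\]
\end{proof}

The width cancels in the last line. In a thin region the midpoint may move quickly, but a difference over a short chord changes slowly when the chord is translated.

\section{Error bounds for the GSG over a convex region}\label{sec:error}

We approximate $P_F\nabla f(0)$, where $F$ is a subspace of dimension $m\ge1$. The case $F=\R^n$ gives the whole gradient. Draw independent, uniformly random orthonormal bases of $F$. Let the columns of $S_N$ be the $N=km$ vectors of the first $k$ bases, each multiplied by $h=w/2$. Let $g_N$ be the GSG $\nabla_s(Tf)(0;S_N)$, computed from noisy evaluations of $f$.

\begin{theorem}[Error bound and error bound ad infinitum]\label{thm:error}
Let $r>0$ and $0<w\le w(r)$. Let $f$ be $\mathcal C^p$ on an open set containing $K_r$, with $\|D^pf\|\le L$ on $K_r$. For every positive multiple $N$ of $m$,
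\begin{equation}\label{eq:finite}
\big(\E\|g_N-P_F\nabla f(0)\|^2\big)^{1/2}\le3\sqrt2\,b_pLr^{p-1}+\frac{4a_p\sqrt m\,\varepsilon}{w}+\frac{2\sqrt2\,a_pm\sigma}{w\sqrt N}.
\end{equation}
Moreover, with probability one,
\begin{equation}\label{eq:infinite}
\limsup_{N\to\infty}\|g_N-P_F\nabla f(0)\|\le3b_pLr^{p-1}+\frac{4a_p\sqrt m\,\varepsilon}{w}.
\end{equation}
\end{theorem}

\begin{proof}
Write $S=S_N$ and $\Lambda_R=3b_pLr^{p-1}$. Since $SS^\top=kh^2P_F$, we have $(S^\dagger)^\top=S/(kh^2)$ and $\|S^\dagger\|=1/(h\sqrt k)$. Therefore
\[
g_N-P_F\nabla f(0)=(S^\dagger)^\top\big[R(s_i)\big]_{i=1}^N+(S^\dagger)^\top\bar\eta+(S^\dagger)^\top\bar\xi .
\]
Here $|\bar\eta_i|\le2a_p\varepsilon$. The $\bar\xi_i$ are independent centred normal variables, independent of $S$, with variance at most $2a_p^2\sigma^2$.

The second term has norm at most
\[
\frac{2a_p\varepsilon\sqrt N}{h\sqrt k}=\frac{4a_p\sqrt m\,\varepsilon}w .
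\]
The third has mean square norm at most
\[
\frac{2a_p^2\sigma^2m}{kh^2}=\frac{8a_p^2m^2\sigma^2}{w^2N}.
\]

Each $s_i$ is uniform on the sphere of radius $h$ in $F$, and $\E R(s_i)=0$ because $R$ is odd. For $m\ge2$, the Poincar\'e inequality on this sphere states that a $\Lambda_R$-Lipschitz function has variance at most $h^2\Lambda_R^2/(m-1)$. For $m=1$ we have $|R(s_i)|\le h\Lambda_R$. In both cases $\E R(s_i)^2\le2h^2\Lambda_R^2/m$. The first term thus has mean square norm at most
\[
\frac{N}{kh^2}\cdot\frac{2h^2\Lambda_R^2}{m}=2\Lambda_R^2 .
\]
Minkowski's inequality gives \eqref{eq:finite}.

Now apply the strong law of large numbers to the successive bases. The third term tends to zero, and the first tends to $(m/h^2)\E[s_1R(s_1)]$. By the divergence theorem, this vector is the average over $F\cap B(0;h)$ of the gradient of $R|_F$. Its norm is at most $\Lambda_R$, which proves \eqref{eq:infinite}.
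\end{proof}

If the map of Proposition \ref{prop:compute} is used, the constant in Lemma \ref{lem:remainder} grows by a factor of at most $\sqrt\ell$. So do the first terms of \eqref{eq:finite} and \eqref{eq:infinite}, and the noise terms are unchanged.

\begin{example}
At the corner of a hyperrectangle, take $r=\Delta_S$ and $w=\Delta_{\min}$. When $\varepsilon=0$, the bound \eqref{eq:infinite} is $3L\Delta_S$ for $p=2$ and $\frac92L\Delta_S^2$ for $p=3$.

For $f(x)=(3+x_1)^2+(1+x_2)^2$ on $[0,1]^2$, the true gradient at the origin is $(6,2)$. The dense grid of \cite{HJP} gives approximately $(6.71,2.71)$. The chords of Example \ref{ex:moreau} with $p=2$ give $R(s)=s_1|s_1|+s_2|s_2|$. The limiting error is then $4/(3\pi)\approx0.42$ in each coordinate. With $p=3$ the limit is exact.
\end{example}

\section{The position of the reference point}\label{sec:position}

We now compare the GSG with all other methods. From here on, $\varepsilon=0$ and $L,\sigma>0$. Define the minimax error
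\[
\Err(K,F)=\inf_{\hat g}\ \sup_f\ \big(\E\|\hat g-P_F\nabla f(0)\|^2\big)^{1/2}.
\]
The supremum is over $f\in\mathcal C^p(\R^n)$ with $\|D^pf\|\le L$. The infimum is over all algorithms, possibly adaptive and randomized, that make $Q$ evaluations in $K$. We write
\[
\psi(t)=L^{1/p}\Big(\frac{t\sigma}{\sqrt Q}\Big)^{(p-1)/p}.
\]
All our lower bounds follow from one application of Assouad's method \cite{Tsybakov}.

\begin{lemma}\label{lem:lower}
Let $u_1,\dots,u_m$ be an orthonormal basis of $F$, and let $\theta>0$. Suppose that
\begin{equation}\label{eq:clip}
\sum_{i=1}^m\min\big\{|u_i^\top x|,\ m^{-1/(2p-2)}\big\}^2\le\theta^2\qquad\text{for all }x\in C\cap B(0;1).
\end{equation}
Then $\Err(K,F)\ge c_p\psi(m/\theta)$ for every $Q\ge1$.
\end{lemma}

\begin{proof}
Define $r$ by $Lr^p=m\sigma/(\theta\sqrt Q)$, so that $Lr^{p-1}=\psi(m/\theta)$. Put $\tau=rm^{-1/(2p-2)}$. For $v\in\{-1,1\}^m$, let
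\[
\varphi_v(x)=\frac1{\sqrt m}\sum_{i=1}^mv_i\,\tau\sin(u_i^\top x/\tau).
\]
On $B(0;r)$ we have $|\varphi_v|\le r$ and $\|\nabla\varphi_v\|\le1$. For $2\le k\le p$, orthonormality gives
\[
\|D^k\varphi_v\|\le m^{-1/2}\tau^{1-k}\le r^{1-k}.
\]
Fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Set
\[
f_v(x)=A\,\chi(\|x\|^2/r^2)\,\varphi_v(x).
\]
The $k$th derivative of the cutoff has norm at most $C_pr^{-k}$ for $k\le p$. By the product rule, $\|D^pf_v\|\le C_pAr^{1-p}$ on $\R^n$. Choose $A=c_pLr^{p-1}$, with $c_p\le1/2$ so small that every $f_v$ is admissible. Note that $\nabla f_v(0)=Am^{-1/2}\sum_iv_iu_i$.

Let $v^i$ be $v$ with its $i$th sign reversed. The functions vanish outside $B(0;r)$, and $K_r/r\subseteq C\cap B(0;1)$. So \eqref{eq:clip} gives
\[
\sum_{i=1}^m\big(f_v(x)-f_{v^i}(x)\big)^2\le\frac{4A^2\theta^2r^2}m\qquad\text{for all }x\in K.
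\]
Let $\mathbb P_v$ be the law of the whole run of an algorithm on $f_v$. By the chain rule for relative entropy,
\[
\frac1m\sum_{i=1}^m\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^i})\le\frac{2QA^2\theta^2r^2}{m^2\sigma^2}\le\frac12 .
\]
By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_v$ and $\mathbb P_{v^i}$ is at most $1/2$ on average over $v$ and $i$. Hence the sign of $u_i^\top\hat g$ differs from $v_i$ with average probability at least $1/4$. Each such mistake contributes at least $A^2/m$ to the squared error. Therefore $\Err(K,F)\ge A/2$.
\end{proof}

\begin{theorem}[Cost of the position of the reference point]\label{thm:price}
There is a $Q_0$, depending on $K$, $p$, $L$ and $\sigma$, such that the following hold for all $Q\ge Q_0$. If $K$ is a cone, one may take $Q_0=2(p-1)n$.
\begin{itemize}
\item[(i)] For every subspace $F$ of dimension $m\ge1$,
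\[
c_p\,\psi(m)\le\Err(\R^n,F)\le\Err(K,F)\le C_p\,\psi(m/\omega).
\]
\item[(ii)] With the supremum taken over all nonzero subspaces,
\[
c_p\,\omega^{-(p-1)/p}\le\sup_F\frac{\Err(K,F)}{\Err(\R^n,F)}\le C_p\,\omega^{-(p-1)/p}.
\]
\end{itemize}
The upper bound in (i) is attained by the GSG of Theorem \ref{thm:error}, which is not adaptive.
\end{theorem}

\begin{proof}
Condition \eqref{eq:clip} always holds with $\theta=1$. This gives the first inequality in (i), and the second is immediate.

For the third, define $r$ by $Lr^p=m\sigma/(\omega\sqrt Q)$. By Lemma \ref{lem:width}(ii), we have $w(r)\ge\omega r/2$ for all $m\le n$ once $Q$ is large. For a cone this holds for every $Q$. If also $Q\ge2(p-1)n$, there is a multiple $N$ of $m$ with
\[
\frac Q{4(p-1)}\le N\le\frac Q{2(p-1)}.
\]
Then \eqref{eq:finite} bounds the error by $C_pLr^{p-1}=C_p\psi(m/\omega)$.

Part (i) for $K=\R^n$ shows that $\Err(\R^n,F)$ lies between $c_p\psi(m)$ and $C_p\psi(m)$. The upper bound in (ii) follows. For the lower bound, let $u$ be a unit vector along which $C\cap B(0;1)$ has width $\omega$. This set contains the origin, so $|u^\top x|\le\omega$ on it. Lemma \ref{lem:lower} with $F=\R u$ and $\theta=\omega$ gives $\Err(K,F)\ge c_p\psi(1/\omega)$.
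\end{proof}

Thus, over a family of regions and reference points, the constraints cost only a bounded factor for all projections of the gradient exactly when the apertures are bounded below. The next corollary concerns the whole gradient.

\begin{corollary}\label{cor:whole}
Let $Q\ge Q_0$.
\begin{itemize}
\item[(i)] If $C^*\subseteq C$, then $c_p\psi(n)\le\Err(K,\R^n)\le C_p\psi(n)$. This applies at every point of a hyperrectangle or of a self-dual cone.
\item[(ii)] Let $n\ge2$, $0<\alpha\le1$ and $K=\{(t,y)\in\R\times\R^{n-1}:\|y\|\le\alpha t\}$, with the reference point at the vertex. Then $\alpha/\sqrt2\le\omega\le2\alpha$ and
\[
c_p\psi(n/\omega)\le\Err(K,\R^n)\le C_p\psi(n/\omega).
\]
\end{itemize}
\end{corollary}

\begin{proof}
The bounds in (i) follow from Lemma \ref{lem:width}(iii). A tangent cone of a hyperrectangle or of a self-dual cone contains a self-dual cone $W$. Then $C^*\subseteq W^*=W\subseteq C$.

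In (ii), the set $K_1$ contains the ball with centre $(1/2,0)$ and radius $\alpha/(2\sqrt2)$, and $\|y\|\le\alpha$ on $K_1$. This gives the bounds on $\omega$. Apply Lemma \ref{lem:lower} to the space $F$ of $y$-coordinates with $\theta=\alpha$, and use $\Err(K,\R^n)\ge\Err(K,F)$. The upper bound is Theorem \ref{thm:price}(i).
\end{proof}

\section{The GSG over a norm cone}\label{sec:norm}

By Corollary \ref{cor:whole}(ii), no better bound for the whole gradient can be stated in terms of $n$ and $\omega$ alone. For particular cones one can do better. In this section $p=2$ and $n=d+1\ge2$. Let $\|\cdot\|_E$ be a norm on $\R^d$ that is invariant under permutations and sign changes of the coordinates. Put
\begin{align*}
K&=\{(t,y)\in\R\times\R^d:\|y\|_E\le t\},\\
\gamma&=\max\big\{\|y\|:\|y\|_E\le1,\ \|y\|_\infty\le d^{-1/2}\big\}\in(0,1].
\end{align*}
Let $y^*\ge0$ attain this maximum, and fix $r>0$. Define a random vector $Y$ by $Y_i=r\zeta_iy^*_{\pi(i)}$, where the signs $\zeta_i$ and the permutation $\pi$ are uniform and independent. Then $(r,Y)\in K$ and $\E YY^\top=(\gamma^2r^2/d)\id$.

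\begin{lemma}\label{lem:perm}
Let $\|\nabla^2f\|\le L$ on $\R^n$. Put $\varphi(y)=f(r,y)$ and $g=d(\gamma r)^{-2}\,\E[Y\varphi(Y)]$. Then $\|g-\nabla_yf(0)\|\le4Lr$.
\end{lemma}

\begin{proof}
Put $\tau=r/\sqrt d$, so that $|Y_i|\le\tau$. Let $Y^{(i)}$ be $Y$ with its $i$th coordinate set to zero. By sign symmetry, $\E[Y_i\varphi(Y^{(i)})]=0$. A Taylor expansion in coordinate $i$ then gives
\[
\Big|g_i-\frac{\E[Y_i^2\,\partial_i\varphi(Y^{(i)})]}{\E Y_i^2}\Big|\le\frac{L\tau}2 .
\]
The fraction is a convex combination of the numbers $\E[\partial_i\varphi(Y^{(i)})\mid\pi(i)=j]$.

Given a uniform $\pi$, exchange its values at $i$ and $\pi^{-1}(j)$. The result is uniform among permutations that send $i$ to $j$. Keep the signs, and set coordinate $i$ to zero. The vector obtained differs from $Y$ in at most two coordinates, each by at most $\tau$. Each conditional expectation above is therefore within $\sqrt2L\tau$ of $\E\,\partial_i\varphi(Y)$.

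Hence $|g_i-\E\,\partial_i\varphi(Y)|\le2L\tau$ for every $i$, so $\|g-\E\nabla\varphi(Y)\|\le2Lr$. Finally, $\|(r,Y)\|\le\sqrt2\,r$ gives $\|\E\nabla\varphi(Y)-\nabla_yf(0)\|\le\sqrt2Lr$.
\end{proof}

\begin{theorem}[Minimax error at the vertex of a norm cone]\label{thm:norm}
Let $p=2$, and let $K$ and $\gamma$ be as above. There are absolute constants $c_2,C_2>0$ such that, for all $Q\ge4d^3$,
\[
c_2\Big(\frac{dL\sigma}{\gamma\sqrt Q}\Big)^{1/2}\le\Err(K,\R^n)\le C_2\Big(\frac{dL\sigma}{\gamma\sqrt Q}\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Let $(t,y)\in K_1$ and put $z_i=\min\{|y_i|,d^{-1/2}\}$. A sign-invariant norm is monotone in the absolute values of the coordinates, so $\|z\|_E\le1$. Thus $\|z\|\le\gamma$. Lemma \ref{lem:lower}, applied to the $y$-coordinates with $\theta=\gamma$, gives the lower bound.

For the upper bound, let $J\le2d$ be the least power of two exceeding $d$. Let $U\in\{-1,1\}^{J\times d}$ consist of $d$ nonconstant columns of the Sylvester--Hadamard matrix of order $J$. These columns are orthogonal and each sums to zero. From one draw of $(\zeta,\pi)$, form a block $S$ of $M=dJ\le2d^2$ columns
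\[
\big(r\,\zeta_i\,U_{b,i}\,y^*_{\pi(i)+a}\big)_{i=1}^d,\qquad1\le a\le d,\quad1\le b\le J,
\]
with the indices of $y^*$ taken modulo $d$. Each column has the law of $Y$. The columns sum to zero, and $SS^\top=(M\gamma^2r^2/d)\id$.

Consequently $\nabla_s\varphi(0;S)$ does not use $\varphi(0)$, and its mean is the vector $g$ of Lemma \ref{lem:perm}. Taylor's theorem also gives
\[
\|\nabla_s\varphi(0;S)-\nabla\varphi(0)\|\le\|S^\dagger\|\sqrt M\,\frac{L\gamma^2r^2}2\le\frac{\sqrt d\,Lr}2 .
\]
Take $k=\lfloor Q/(2M)\rfloor\ge d$ independent blocks, so that $kM\ge Q/4$. The GSG over all the blocks is the average of their GSGs. Without noise, it is within $Lr/2$ of $g$ in root mean square. The noise contributes $d\sigma/(\gamma r\sqrt{kM})$.

Estimate $\partial_tf(0)$ by averaging $\lfloor Q/4\rfloor$ forward differences with step $r$. This has root mean square error at most $Lr/2+4\sigma/(r\sqrt Q)$. By Lemma \ref{lem:perm}, the total error is at most an absolute constant times
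\[
Lr+\frac{d\sigma}{\gamma r\sqrt Q}.
\]
Choosing $r$ to make the two terms equal completes the proof.
\end{proof}

\begin{example}
Let $\|\cdot\|_E$ be the $\ell_\nu$ norm, where $1\le\nu\le2$. The inequality $\|y\|^2\le\|y\|_\infty^{2-\nu}\|y\|_\nu^\nu$ gives $\gamma^2\le d^{\nu/2-1}$. A vector with $\lfloor d^{\nu/2}\rfloor$ entries equal to $d^{-1/2}$ attains at least half of this value. So, for sufficiently small $e$, the number of evaluations needed to reach error $e$ is
\[
d^{\,3-\nu/2}\,L^2\sigma^2/e^4
\]
up to absolute constants. For $\nu=1$ the exponent of $d$ is $5/2$. It lies strictly between the interior exponent $2$ and the exponent $3$ supplied by the aperture, which has order $d^{-1/2}$. The sample directions that attain it have about $\sqrt d$ nonzero entries.
\end{example}

\section{Conclusion and future research directions}\label{sec:conc}

For convex regions, we have answered both questions from \cite{HJP}. A Lipschitz family of chords transfers any such region to a centred ball. After this transfer, the position of the reference point does not limit the order of accuracy, and the truncation bound does not depend on the shape. Under Gaussian noise and for large budgets, the largest effect of shape and position on a projection of the gradient is determined by the aperture of the tangent cone.

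Several questions remain. For the whole gradient on a general cone, our results place the minimax error between $c_p\psi(\max\{n,1/\omega\})$ and $C_p\psi(n/\omega)$. Theorem \ref{thm:norm} shows that a complete formula must involve more than the aperture. We also do not know whether the chords of Theorem \ref{thm:chords} can be computed efficiently without the factor $\sqrt{\log n}$ from Proposition \ref{prop:compute}. Finally, sums of chords span feasible parallelograms, which suggests a similar transfer for simplex Hessians.

\end{document}
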